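# A Short Convergence Proof for a Three–Term Conjugate Gradient Method with Descent Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the global convergence theorem of Dong, Liu, He, Babaie-Kafaki and Ghanbari for their three–term PRP–type method. The theorem says that, with the strong Wolfe line search, a bounded level set and a Lipschitz gradient, the method either reaches a stationary point or satisfies $\liminf_{k\to\infty}\|g_k\|=0$. The usual analysis over blocks of iterations is replaced by a one-step inequality for a weighted length of the search direction. The same inequality shows that Lipschitz continuity of the gradient can be weakened to continuity, the other assumptions being kept.

**Keywords:** unconstrained optimization, three–term conjugate gradient method, strong Wolfe conditions, Lyapunov function, global convergence.

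**AMS Subject Classification:** 65K05; 90C26; 90C30.

## 1 Introduction

We are concerned with the problem
$$\min_{x\in\mathbb R^n} f(x),$$
where $f:\mathbb R^n\to\mathbb R$ is continuously differentiable, with gradient $g$. A conjugate gradient (CG) method produces iterates
$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k,\qquad \alpha_k>0,\qquad k\ge1. \tag{1.1}$$
Throughout, $f_k=f(x_k)$, $g_k=g(x_k)$, $y_k=g_{k+1}-g_k$, and the norm is Euclidean. The classical direction is $d_k=-g_k+\beta_kd_{k-1}$, and the Polak–Ribière–Polyak (PRP) parameter is
$$\beta_k^{PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2}. \tag{1.2}$$

The standard analysis of PRP–type methods for nonconvex functions is due to Gilbert and Nocedal [4]. It treats nonnegative parameters that are bounded, and are small when the last step is small (their property $(*)$). Supposing that the gradients stay away from zero, it has four stages:

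1. Establish the Zoutendijk condition.
2. Deduce that the unit vectors $u_k=d_k/\|d_k\|$ satisfy $\sum\|u_k-u_{k-1}\|^2<\infty$.
3. Use the bounded level set to control the steps in long blocks of consecutive iterations.
4. Estimate products of the $\beta_k$ over those blocks, in order to control $\|d_k\|$.

Gilbert and Nocedal handle the last stage by counting long steps. Hager and Zhang [6] use the arithmetic–geometric mean inequality instead, and theirs is the simplest earlier version of the argument that we know.

Short proofs are available for methods with a different line search or a stronger safeguard. The line searches of Grippo and Lucidi [5] and of Zhang, Zhou and Li [8] force $s_k\to0$. Li, Ni and Zhang [7] truncate $\beta_k$ so that $\|d_k\|$ is at most a fixed multiple of $\|g_k\|$, and they need no Lipschitz condition.

This paper is about the three–term NPRP method of Dong, Liu, He, Babaie-Kafaki and Ghanbari [3], which has neither of these features built in. Their main result [3, Theorem 5] is proved through the four stages above, with the details of the last two referred to [4] and [6].

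We prove the same theorem, for the same algorithm and the full range of its parameters, without any of the four stages. No result from the CG literature is used in the proof. Several ideas, however, are inherited. The splitting of $d_k$ into a nonnegative multiple of $d_{k-1}$ and a bounded remainder is taken from [3], and occurs earlier in [2, 6]. The plan of reaching a contradiction by bounding $\|d_k\|$ is found in [6, 8]. The underlying observation, that a bounded set leaves no room for many long steps in nearly the same direction, belongs to [4]. Our contribution is the function (2.9), which turns that observation into a one-step inequality. Obtaining a contraction by an exponential weight is a familiar device in differential equations [1], but we are not aware of an earlier use of (2.9).

## 2 Motivation and Properties

We first recall the method and its elementary properties, and then explain the choice of the weight.

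For $k\ge2$, put
$$\theta_k=\frac{g_k^Td_{k-1}}{\|g_{k-1}\|^2},\qquad T_k=I-\frac{g_kg_k^T}{\|g_k\|^2}.$$
Given $\eta\in(0,1)$, let
$$K=\{k\ge2:\ 0<g_k^Ty_{k-1}<(1-\eta)\|g_k\|\,\|y_{k-1}\|\}.$$
Since $1-(1-\eta)^2\ge\eta$, we have
$$\|T_ky_{k-1}\|^2=\|y_{k-1}\|^2-\frac{(g_k^Ty_{k-1})^2}{\|g_k\|^2}\ge\eta\|y_{k-1}\|^2>0,\qquad k\in K. \tag{2.1}$$
The NPRP direction is
$$d_k=\begin{cases}-g_k,&k\notin K,\\[2pt] -g_k+\beta_k^{PRP}d_{k-1}-\theta_ky_{k-1}+\theta_k\widehat\xi_kT_ky_{k-1},&k\in K,\end{cases} \tag{2.2}$$
where, for a constant $t\ge0$,
$$\widehat\xi_k=\frac{g_{k-1}^T(ts_{k-1}-y_{k-1})}{\|T_ky_{k-1}\|^2}. \tag{2.3}$$
This is the parameter of [3, (2.9)], because $\|y_{k-1}\|^2-g_k^Ty_{k-1}=-g_{k-1}^Ty_{k-1}$.

**Algorithm 2.1** (NPRP method [3])

*Step 0.* Fix $0<\rho<\sigma<1$, $t\ge0$, $\eta\in(0,1)$ and $x_1\in\mathbb R^n$. Put $k=1$.

*Step 1.* Stop if $g_k=0$. Otherwise form $d_k$ from (2.2) and (2.3).

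*Step 2.* Take any $\alpha_k>0$ that satisfies the strong Wolfe conditions
$$f(x_k+\alpha_kd_k)\le f_k+\rho\alpha_kg_k^Td_k,\qquad |g(x_k+\alpha_kd_k)^Td_k|\le-\sigma g_k^Td_k. \tag{2.4}$$

*Step 3.* Compute $x_{k+1}$ from (1.1), increase $k$ by one, and go to Step 1.

*Remark 1.* In [3] the stopping test is $\|g_k\|<\varepsilon$. We let the iteration continue so that its limiting behavior is defined. Theorem 3 below implies that this test is met after finitely many iterations, for every $\varepsilon>0$.

Since $g_k^TT_k=0$ and $\beta_k^{PRP}g_k^Td_{k-1}=\theta_kg_k^Ty_{k-1}$, the direction (2.2) satisfies
$$g_k^Td_k=-\|g_k\|^2. \tag{2.5}$$
Substituting this into (2.4) gives
$$f_k-f_{k+1}\ge\rho\alpha_k\|g_k\|^2, \tag{2.6}$$
$$|\theta_{k+1}|\le\sigma,\qquad y_k^Td_k\ge(1-\sigma)\|g_k\|^2. \tag{2.7}$$

Now let $\beta_k=\beta_k^{PRP}$ for $k\in K$, and $\beta_k=0$ otherwise. Then $\beta_k\ge0$. With $d_0=0$, define $R_k$ by
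$$d_k=\beta_kd_{k-1}+R_k,\qquad k\ge1. \tag{2.8}$$

We shall see that $R_k$ is bounded, and that $\beta_k\le C\|s_{k-1}\|$ for some constant $C$ if the gradients stay away from zero. The difficulty is that a long step may give $\beta_k>1$, so (2.8) need not contract the Euclidean length. Such a step, however, also moves the iterate a long way in the direction $d_{k-1}$. We therefore discount the length of $d$ by the coordinate of $x$ along $d$:
$$V(x,d)=\|d\|\exp\Big(-C\,\frac{x^Td}{\|d\|}\Big)\quad(d\ne0),\qquad V(x,0)=0. \tag{2.9}$$
Directly from the definition,
$$V(x+\alpha d,\ \beta d)=\beta e^{-C\|\alpha d\|}\,V(x,d),\qquad \alpha,\beta\ge0. \tag{2.10}$$
If $\beta\le C\|\alpha d\|$, the factor on the right is at most $1/e$, whatever the length of the step.

## 3 Convergence Analysis

The hypotheses are those of [3].

**Assumption 3.1**

(i) The level set $\Omega=\{x: f(x)\le f(x_1)\}$ lies in a ball $\|x\|\le B$.

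(ii) On a neighborhood of $\Omega$, the gradient $g$ is Lipschitz continuous with constant $L>0$.

By (i), $\Omega$ is compact. Hence $f$ is bounded below, and $\|g\|\le\gamma$ on $\Omega$ for some $\gamma>0$. By (2.6), all iterates lie in $\Omega$, so $\|s_k\|\le2B$ and $\|y_k\|\le2\gamma$.

We begin with the remainder in (2.8). The following estimate corresponds to [3, (3.4)].

**Theorem 1.** *Under Assumption 3.1(i), there is a constant $M$ such that the vectors $R_k$ of Algorithm 2.1 satisfy $\|R_k\|\le M$ for all $k$.*

*Proof.* If $k\notin K$, then $\|R_k\|=\|g_k\|\le\gamma$. Let $k\in K$. By (2.5) and (2.7),
$$|g_{k-1}^Ts_{k-1}|=\alpha_{k-1}\|g_{k-1}\|^2\le\frac{y_{k-1}^Ts_{k-1}}{1-\sigma}\le\frac{2B}{1-\sigma}\|y_{k-1}\|.$$
Using $|\theta_k|\le1$, (2.3) and (2.1), we get
$$\|R_k\|\le\|g_k\|+\|y_{k-1}\|+\frac{|g_{k-1}^T(ts_{k-1}-y_{k-1})|}{\|T_ky_{k-1}\|}\le3\gamma+\frac1{\sqrt\eta}\Big(\frac{2tB}{1-\sigma}+\gamma\Big)=:M.\qquad\square$$

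The next theorem is the main step. It involves neither the objective function nor the line search.

**Theorem 2.** *Consider any sequences satisfying (1.1) and (2.8), with $d_0=0$. Suppose that, for some positive constants $B$, $M$ and $C$, we have $\|x_k\|\le B$ and $\|R_k\|\le M$ for all $k\ge1$, and*
$$0\le\beta_k\le\tfrac12e^{C\|s_{k-1}\|},\qquad k\ge2. \tag{3.1}$$
*Then $\|d_k\|\le D:=2M(1+CB)e^{2CB}$ for all $k$.*

*Proof.* Let $\|x\|\le B$. For $d\ne0$ and $u=d/\|d\|$, differentiating (2.9) gives
$$\nabla_dV(x,d)=e^{-Cx^Tu}\big(u-C(I-uu^T)x\big),$$
which has norm at most $\Lambda:=(1+CB)e^{CB}$. Since $V(x,\cdot)$ is also continuous at the origin, it is $\Lambda$–Lipschitz on $\mathbb R^n$.

Put $V_k=V(x_k,d_k)$. For $k\ge2$, the Lipschitz bound, (2.10) and (3.1) give in turn
$$V_k\le V(x_k,\beta_kd_{k-1})+\Lambda M=\beta_ke^{-C\|s_{k-1}\|}V_{k-1}+\Lambda M\le\tfrac12V_{k-1}+\Lambda M. \tag{3.2}$$
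Since $V_1=V(x_1,R_1)\le\Lambda M$, induction yields $V_k\le2\Lambda M$. Therefore $\|d_k\|\le e^{CB}V_k\le D$. $\square$

We can now prove the main result of [3].

**Theorem 3** ([3, Theorem 5]). *Under Assumption 3.1, Algorithm 2.1 either stops at a stationary point or generates an infinite sequence with $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* Otherwise the sequence is infinite, and there is an $\epsilon>0$ with $\|g_k\|\ge\epsilon$ for all $k$.

*Step 1: The directions are bounded.* Put $C=\gamma L/\epsilon^2$. By (1.2) and the inequality $z\le\frac12e^z$,
$$0\le\beta_k\le\frac{\gamma\|y_{k-1}\|}{\epsilon^2}\le C\|s_{k-1}\|\le\tfrac12e^{C\|s_{k-1}\|},\qquad k\ge2.$$
Theorems 1 and 2 then give $\|d_k\|\le D$ for all $k$.

*Step 2: Each iteration lowers $f$ by at least a fixed amount.* By (2.7),
$$(1-\sigma)\epsilon^2\le y_k^Td_k\le L\alpha_kD^2.$$
Combining this with (2.6), we obtain
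$$f_k-f_{k+1}\ge\frac{\rho(1-\sigma)\epsilon^4}{LD^2}>0\qquad\text{for all }k.$$
This is impossible, because $f$ is bounded below. $\square$

The proof of the main theorem is now complete. The two remarks below are further consequences of Theorem 2.

*Remark 2.* Suppose that, for some $b>1$ and $\lambda>0$ and all $k\ge2$,
$$0\le\beta_k\le b,\qquad\text{and}\qquad \|s_{k-1}\|\le\lambda\ \Longrightarrow\ \beta_k\le\tfrac12. \tag{3.3}$$
Then (3.1) holds with $C=\lambda^{-1}\ln(2b)$. When the gradients stay away from zero, a nonnegative parameter with property $(*)$ of [4] satisfies (3.3) by definition, even with $1/(2b)$ in place of $1/2$. Taking $R_k=-g_k$ in Theorem 2 therefore bounds the directions of the corresponding two–term method.

If the line search satisfies the Wolfe conditions and $g_k^Td_k\le-c\|g_k\|^2$ for a constant $c>0$, then Step 2 applies with $c\epsilon^2$ in place of $\epsilon^2$. This recovers the Gilbert–Nocedal convergence theorem for such line searches, under Assumption 3.1.

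*Remark 3.* Theorem 3 holds for every continuously differentiable $f$ satisfying Assumption 3.1(i) alone. To see this, suppose again that $\|g_k\|\ge\epsilon$ for all $k$. Then
$$0\le\beta_k\le\gamma\|y_{k-1}\|/\epsilon^2\le2\gamma^2/\epsilon^2.$$
Since $g$ is uniformly continuous on the compact set $\Omega$, condition (3.3) holds, and hence so does (3.1). By Theorems 1 and 2, the directions are bounded. By (2.6), $\sum\alpha_k<\infty$. Thus $s_k\to0$, and uniform continuity gives $y_k\to0$. It follows that $y_k^Td_k\to0$, which contradicts (2.7).

## 4 Conclusions

For a continuously differentiable function with a bounded level set, the NPRP method with the strong Wolfe line search either reaches a stationary point or satisfies $\liminf_{k\to\infty}\|g_k\|=0$. This contains the convergence theorem of [3]. The proof rests on the single recursion (3.2). It needs no Zoutendijk condition, no summability of the changes in direction, and no estimates over blocks of iterations. The algorithm is unchanged, and we refer to [3] for its numerical performance.
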